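\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\gap}{gap}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\textnormal{\texttt{E}}}

\begin{document}

\title{The exact trade-off between maximal leakage\\
and excess classification error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosas, Mediano and Gastpar showed that the error of the normalised maximum likelihood (NML) classifier exceeds the optimum by at most $e^{\Delta+\Lk}-1$, where $\Lk$ is the maximal leakage of the model and $\Delta$ its misspecification. We determine the best bound that any classifier can attain, for every leakage, every tolerated misspecification, and every number of classes. The optimal classifier is randomised. Its bound is exactly half of the earlier one wherever that one is informative, and beyond this range it climbs a staircase that never exceeds $1-e^{-\Delta-\Lk}$. We also give closed-form rules that are optimal within a factor of two for each individual NML distribution, and exactly optimal when the leakage is small. Finally, we find the exact price of not knowing $\Delta$ in the informative range, and the best bound valid for all bounded losses.
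\end{abstract}

\section{Introduction}

A model whose members nearly agree about the next label is cheap to code with, and it should also be easy to classify with. The cost of coding is known exactly. The \emph{normalised maximum likelihood} (NML) code pays the logarithm of the Shtarkov sum~\cite{shtarkov}, which is also the \emph{maximal leakage} $\Lk$ from the parameter to the label~\cite{issa}. Here we seek the corresponding exact cost of classification.

Data-dependent NML predictors have been studied mainly under logarithmic loss~\cite{fogel,mourtada}, and Shtarkov sums over the training sample are known to control excess risk~\cite{mehta}. Our starting point is the work of Rosas, Mediano and Gastpar~\cite{rosas}, who considered the leakage at the point to be classified. Their Theorem~1 states that the mode of the NML distribution has an excess misclassification probability of at most
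\begin{equation}\label{eq:old}
e^{\Delta+\Lk}-1,
\end{equation}
where $\Delta$ measures how far the model is from the truth. We know of no later sharpening of this bound. It has no accompanying converse, and it ignores the shape of the NML distribution. Moreover, it is trivial once $\Delta+\Lk\geq\ln2$, although with $K$ classes $\Lk$ can be as large as $\ln K$.

Related inequalities appear in the privacy literature. Diaz, Sankar and Kairouz bound the Dobrushin coefficient of a channel by $\min\{1,e^{\Lk}-1\}$~\cite{diaz}. Issa, Wagner and Kamath bound the additive advantage in guessing a function of the input by $1-e^{-\Lk}$~\cite{issa}, and Esposito obtains exact minimax risks from leakage in symmetric recovery problems~\cite{esposito}. The last two results concern guessing the parameter from the observation, whereas a classifier has to guess the observation.

Our approach draws on minimax decision theory. The idea of lowering worst-case regret by randomising is not new: Manski~\cite{manski} and Stoye~\cite{stoye} derived such rules for two and for many actions whose payoffs lie in intervals. In our problem the payoffs are class probabilities, and the constraint that they sum to one shapes the answer. Sets of label distributions defined by probability bounds are also used in credal prediction~\cite{lohr}. Minimax rules for the 0--1 loss itself, as opposed to the excess error, are developed in Refs.~\cite{dawid,mazuelas}.

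Our main result replaces \eqref{eq:old} with the optimal bound (Theorem~\ref{thm:main}). It also shows that \eqref{eq:old} is optimal among deterministic classifiers, so any improvement in these variables requires randomisation. We then characterise the best guarantee for each individual NML distribution (Theorem~\ref{thm:instance}), which can be $K$ times smaller than that of any deterministic rule. These two results use an upper bound on $\Delta$, which is zero for well-specified models. Theorem~\ref{thm:adaptive} gives a rule that needs no such bound and strictly improves \eqref{eq:old} whenever $\Lk>0$.

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:conc} concludes. Complete proofs are given in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Scenario}

We work in the setting of Ref.~\cite{rosas}. An observation $x$ has a label in $\mathcal{Y}=\{1,\dots,K\}$, $K\geq2$, with conditional distribution $f(y|x)$, and $z^n$ is a training set. Except in Section~\ref{sec:learning}, $x$ and $z^n$ are fixed and dropped from the notation. For vectors indexed by $\mathcal{Y}$, inequalities and minima are taken componentwise, $|v|\coloneqq\sum_yv(y)$, and $\one_y$ is the point mass at $y$.

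A possibly stochastic hypothesis $h$ draws its guess from a distribution $\pi$ on $\mathcal{Y}$, and errs with probability $\Err(h;x,z^n)=1-\ip{\pi}{f}$. Its excess error over the maximum-a-posteriori (MAP) rule is
\begin{align*}
\gap(\pi,f)&\coloneqq\Err(h;x,z^n)-\Err(h_{\mathrm{MAP}};x)\\
&=\max_yf(y)-\ip{\pi}{f}.
\end{align*}
For distributions $f_i$ and probability weights $w_i$, every $\pi$ satisfies
\begin{equation}\label{eq:bayes}
\begin{split}
\sum_iw_i\gap(\pi,f_i)\geq{}&\sum_iw_i\max_yf_i(y)\\
&-\max_y\sum_iw_if_i(y).
\end{split}
\end{equation}

\subsection{NML distributions and leakage}

The training set selects a non-empty parameter set $\Theta(z^n)$, and with it a model $\mathcal{A}=\{p_{\bm\theta}(\cdot|x):\bm\theta\in\Theta(z^n)\}$. No regularity of $\mathcal{A}$ is assumed. Its \emph{envelope}, leakage and NML distribution are
\[
u(y)\coloneqq\sup_{p\in\mathcal{A}}p(y),\qquad
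\Lk\coloneqq\ln|u|,\qquad q\coloneqq e^{-\Lk}u.
\]
Thus $\Lk\in[0,\ln K]$ is the quantity $\Lk(\bm\phi\to Y|x;z^n)$ of Ref.~\cite{rosas}, for a parameter $\bm\phi$ with support $\Theta(z^n)$. The misspecification is
\[
\Delta\coloneqq\inf_{p\in\mathcal{A}}\ \max_{y:f(y)>0}\ln\frac{f(y)}{p(y)}\geq0.
\]
Whenever $\Delta$ is finite, $f\leq e^{\Delta}u$.

\subsection{The decision problem of an envelope}\label{sec:game}

For $v\geq0$ with $|v|\geq1$, let $\F(v)$ be the polytope of probability distributions $f\leq v$, and define
\begin{equation}\label{eq:V}
V(v)\coloneqq\min_\pi\max_{f\in\F(v)}\gap(\pi,f).
\end{equation}
Given a tolerance $\tau\geq0$, we denote by $\pi_\tau$ a minimiser for $v=e^\tau u$. It depends on the model only through $q$ and $\Lk$. It can be computed by a linear program with $O(K^2)$ variables, since by duality the inner maximum equals
\[
\max_j\min_{\lambda\in\mathbb{R}}\Big\{\lambda+\sum_yv(y)\big(\one_j(y)-\pi(y)-\lambda\big)_+\Big\}.
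\]

Our converses use the following \emph{completion property}. Let $u\in[0,1]^K$ with $|u|\geq1$. If $0\leq g\leq u$ and $|g|\leq1$, then the segment from $g$ to $u$ contains some $p\in\F(u)$, and $p\geq g$. Taking $g=u(y)\one_y$ shows that the model $\mathcal{A}=\F(u)$ has envelope $u$. Taking $g=e^{-\tau}f$ shows that every $f\in\F(e^\tau u)$ has $\Delta\leq\tau$ with respect to this model. In particular, $V(e^\tau u)$ is the best guarantee that can be given from $q$, $\Lk$ and $\tau$.

\section{Optimal hypotheses for a given leakage}\label{sec:results}

\subsection{The exact trade-off}

Define $\Phi(S)\coloneqq(S-1)/2$ for $1\leq S\leq2$. For $S>2$, let $k=\lceil S\rceil$ and
\begin{equation}\label{eq:Phi}
\Phi(S)\coloneqq\max\Big\{\frac{k-2}{k-1},\ \max_{0\leq b\leq1}g_S(b)\Big\},
\end{equation}
where
\begin{equation*}
\begin{split}
g_S(b)\coloneqq{}&\frac{k-3+b}{k}\\
&+\frac{1-b^2}{2k}\left(\sqrt{k\Big(S-\frac{b}{1+b}\Big)}-k+2\right)^{2}.
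\end{split}
\end{equation*}
Expanding the square gives the useful identity
\begin{equation}\label{eq:g0}
g_S(0)=\frac{S-1}{k}+\frac{k-2}{2}\big(1-\sqrt{S/k}\big)^2.
\end{equation}

\begin{theorem}\label{thm:main}
Let $K\geq2$, $\Lk\in[0,\ln K]$ and $\tau\geq0$, and put $S=\min\{e^{\tau+\Lk},K\}$.
\begin{itemize}
\item[(i)] For every model with leakage $\Lk$ and every $f$ with $\Delta\leq\tau$,
\[
\gap(\pi_\tau,f)\leq\Phi(S).
\]
\item[(ii)] There is a model with leakage $\Lk$ on which every $\pi$ has $\gap(\pi,f)\geq\Phi(S)$ for some $f$ with $\Delta\leq\tau$.
\item[(iii)] There is a model with leakage $\Lk$ on which every deterministic guess has a gap of at least $\min\{1,e^{\tau+\Lk}-1\}$ for some $f$ with $\Delta\leq\tau$.
\end{itemize}
\end{theorem}
\begin{proof}
The main work is for $S>2$, where we study a saddle point of \eqref{eq:V}. When the value is large, a counting argument shows that both players concentrate on a set of $\lceil S\rceil$ labels. Envelope mass on the other labels can then be discarded, and convexity leaves a single free parameter $b$. For the converse, a maximiser $b$ is turned into a family of distributions that has a uniform mixture. Appendix~\ref{app:main} gives the full argument.
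\end{proof}

The shape of $\Phi$ is simpler than \eqref{eq:Phi} suggests.

\begin{proposition}\label{prop:shape}
For all $S\geq1$,
\begin{equation}\label{eq:simple}
\Phi(S)\leq\min\Big\{\frac{S-1}{2},\,1-\frac1S\Big\}.
\end{equation}
Moreover, for each integer $m\geq2$,
\[
\Phi(S)=1-\frac1m\quad\text{if}\quad m\leq S\leq m+1-\frac1m-\frac1{m^2},
\]
whereas $\Phi(S)>1-1/m$ if $m+1-1/m\leq S\leq m+1$.
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:shape}.
\end{proof}

With $\tau=\Delta$, Theorem~\ref{thm:main} halves \eqref{eq:old} throughout the range $\Delta+\Lk\leq\ln2$. Beyond this range no deterministic rule has a non-trivial worst-case guarantee, while $\Phi$ stays below one. The cost of coding grows strictly with the Shtarkov sum, but the cost of classification has plateaus: for large $m$, extra envelope mass is harmless until it almost suffices for an $(m+1)$-th deterministic label. The rising parts are not explained by symmetric models. The $k$-ary symmetric channel with Shtarkov sum $S$ forces a gap of $(S-1)/k$, which by \eqref{eq:g0} is strictly below $\Phi(S)$ for every non-integer $S>2$.

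\subsection{Guarantees for individual NML distributions}

Theorem~\ref{thm:main} describes the least favourable NML distribution with a given leakage. We now treat each NML distribution separately. Put $v=\min\{1,e^\tau u\}$, so that $\F(v)=\F(e^\tau u)$, and order the labels so that $v(1)\geq v(2)\geq\cdots$. Let
\[
\sigma\coloneqq|v|-1\leq e^{\tau+\Lk}-1,\qquad\gamma\coloneqq v(1)-v(2).
\]
If $\gamma\geq\sigma$, every $f\in\F(v)$ has $f(1)\geq v(1)-\sigma\geq v(2)$. Guessing label $1$ then has zero gap, and $V(v)=0$. If $\gamma<\sigma$, there is a unique water level $t\in(0,v(2))$ such that
\[
\sum_y\big(v(y)-t\big)_+=\sigma.
\]
The \emph{water-filling rule} guesses label $1$ with probability $\gamma/\sigma$, and otherwise guesses uniformly from $\{y:v(y)>t\}$. It thus mixes the NML mode with a uniform choice among the leading labels, the latter being familiar from minimax 0--1 decisions~\cite{dawid}. For $K=2$ it reduces to a rule of Manski's type~\cite{manski}.

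\begin{theorem}\label{thm:instance}
Suppose that $\gamma<\sigma$. For all $f\in\F(v)$, the water-filling rule has a gap of at most $(v(1)-t)(1-\gamma/\sigma)$, and guessing label $1$ has a gap of at most $v(2)$. The better of these two bounds,
\[
U(v)\coloneqq\min\Big\{\big(v(1)-t\big)\Big(1-\frac{\gamma}{\sigma}\Big),\ v(2)\Big\},
\]
satisfies $U(v)/2\leq V(v)\leq U(v)$. If $\sigma\leq v(2)$, then
\[
V(v)=\big(v(1)-t\big)(1-\gamma/\sigma),
\]
so that the water-filling rule is exactly minimax.
\end{theorem}
\begin{proof}
The upper bounds are direct, and the lower bounds come from writing $\min\{v,t\}$, or a modification of it, as a mixture of two members of $\F(v)$. The details are in Appendix~\ref{app:instance}.
\end{proof}

Since $(v(1)-t)+(v(2)-t)\leq\sigma$, we have $v(1)-t\leq(\sigma+\gamma)/2$. The water-filling rule therefore has a gap of at most
\begin{equation}\label{eq:half}
\frac{\sigma^2-\gamma^2}{2\sigma}\leq\frac\sigma2,
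\end{equation}
and attains the bound of Theorem~\ref{thm:main} when $\tau+\Lk\leq\ln2$. The gain is larger when many labels compete. If $v$ is constant and $0<\sigma\leq1/(K-1)$, then $V(v)=\sigma/K$. In contrast, any deterministic guess $y$ has gap $\sigma$ against $f=v-\sigma\one_y$.

\subsection{Unknown misspecification}

The classifier of Ref.~\cite{rosas} uses no information about $\Delta$, and it can be improved on the same terms. Suppose that $\Lk>0$ and $q(1)\geq q(2)\geq\cdots$. Let $\pi^\circ$ guess label $2$ with probability
\begin{equation}\label{eq:lambda}
\lambda\coloneqq\frac12\cdot\frac{1-e^{-\Lk}}{1-e^{-\Lk}+q(1)-q(2)},
\end{equation}
and label $1$ otherwise. Writing $\bar\sigma=e^{\Delta+\Lk}-1$ for the bound \eqref{eq:old} and $\ell=e^\Delta(e^{\Lk}-1)$, define
\[
\Gamma(\Delta,\Lk)\coloneqq\Big(\sqrt{\bar\sigma+\ell}-\sqrt{\ell/2}\Big)^2.
\]

\begin{theorem}\label{thm:adaptive}
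For every model with $\Lk>0$ and every $f$ with $\Delta<\infty$,
\[
\gap(\pi^\circ,f)\leq\Gamma(\Delta,\Lk)\leq e^{\Delta}\,\frac{1+e^{\Lk}}{2}-1.
\]
Conversely, let $\Lk>0$ and $\tau\geq0$ satisfy $\tau+\Lk\leq\ln2$. Then there is a model on two labels, with leakage $\Lk$, such that any $\pi$ with gap at most $\Phi(e^{\Lk})$ on all members of the model has gap at least $\Gamma(\tau,\Lk)$ for some $f$ with $\Delta\leq\tau$.
\end{theorem}
\begin{proof}
Both parts are proven in Appendix~\ref{app:adaptive}.
\end{proof}

Note that $\Gamma(0,\Lk)=(e^{\Lk}-1)/2$. Hence, in the range where \eqref{eq:old} is informative, $\pi^\circ$ attains the optimal bound for well-specified models. Among the rules that do so, it also has the best bound at all values of $\Delta$ simultaneously. The proof shows that $\Gamma>\bar\sigma/2$ when $\Delta>0$, so the rule in Theorem~\ref{thm:main} has to depend on $\tau$.

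\subsection{Learning guarantees and other losses}\label{sec:learning}

We now restore the dependence on the data. Write $\Lk(x,z^n)$ for the leakage, and let $h_0$ be the hypothesis that uses $\pi_0$ at each $(x,z^n)$. All maps are assumed to be measurable.

\begin{corollary}\label{cor:learning}
Suppose that $f=p_{\bm\theta_0}$ and $\mathbb{P}\{\bm\theta_0\in\Theta(Z^n)\}\geq1-\delta$. Then, with probability at least $1-\delta$, for all $x$ simultaneously,
\[
\Err(h_0;x,Z^n)-\Err(h_{\mathrm{MAP}};x)\leq\Phi\big(e^{\Lk(x,Z^n)}\big).
\]
Conversely, fix $n$, $\Lk\in[0,\ln K]$ and $\epsilon>0$. There are a distribution of $X$ and a model with leakage $\Lk$ at every $x$ such that any learner trained on $n$ i.i.d.\ samples has, for some member of the model, an expected excess error of at least $\Phi(e^{\Lk})-\epsilon$.
\end{corollary}
\begin{proof}
The argument is given in Appendix~\ref{app:learning}.
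\end{proof}

Thus no other use of the training data allows $\Phi$ to be replaced by a smaller function. When $e^{\Lk}-1\leq C/\sqrt n$, as in \cite[Prop.~1]{rosas}, the sample size that suffices to certify a given gap is divided by four.

Finally, the second bound in \eqref{eq:simple} extends to every bounded loss. This covers cost-sensitive classification, abstention and list decoding. The result is a counterpart, for decisions about the channel output, of the additive guessing bound in Ref.~\cite{issa}.

\begin{proposition}\label{prop:loss}
Consider a finite set of actions and a loss $\mathsf{Loss}(y,a)\in[0,1]$. There is a randomised action, depending only on $e^\tau u$ and the loss, whose expected loss exceeds that of the best action by at most $1-e^{-\tau-\Lk}$ for every $f$ with $\Delta\leq\tau$. For each $\tau$ and $\Lk$, no smaller bound holds over all $K$, models and losses.
\end{proposition}
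\begin{proof}
Appendix~\ref{app:loss} contains the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined the largest excess classification error that a model with given leakage and misspecification can force. The NML distribution and its normaliser suffice to attain this limit, provided that the decision is randomised. For small leakage the worst-case gain over deterministic rules is exactly a factor of two, and for individual NML distributions the gain can be a factor of $K$. For large leakage only randomised rules retain a worst-case guarantee. We have not determined the exact price of an unknown $\Delta$ when $\Delta+\Lk>\ln2$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We use Lemmas~\ref{lem:upper} and~\ref{lem:lower}, which are proven below.

(i) As $f\in\F(e^\tau u)$, the gap is at most $V(e^\tau u)$. If $e^{\tau+\Lk}\leq K$, Lemma~\ref{lem:upper} gives the claim. Otherwise, uniform guessing gives $V(e^\tau u)\leq1-1/K\leq\Phi(K)$, where the last step uses \eqref{eq:g0} when $K\geq3$.

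(ii) Take $v$ and the $P_j$ from Lemma~\ref{lem:lower}, padded with zeros to length $K$, and put $u=e^{\Lk}v/S$. Since $e^{\Lk}\leq S\leq e^{\tau+\Lk}$, we have $u\in[0,1]^K$, $|u|=e^{\Lk}$ and $v\leq e^\tau u$. By the completion property, the model $\F(u)$ has leakage $\Lk$ and each $P_j$ has $\Delta\leq\tau$. Now apply \eqref{eq:bayes}.

(iii) Choose $v\in[0,1]^K$ with $|v|=S$ and $v(1)=v(2)=\min\{1,S/2\}$, and build the model as in (ii). For $i=1,2$, let $P_i\in\F(v)$ be the distribution on $\{1,2\}$ with $P_i(i)=v(i)$. Any fixed label has, against $P_1$ or $P_2$, a gap of at least $2v(1)-1=\min\{1,e^{\tau+\Lk}-1\}$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $v\geq0$ and $|v|=S\geq1$, then $V(v)\leq\Phi(S)$.
\end{lemma}
\begin{proof}
For $S\leq2$, apply \eqref{eq:half} to $\min\{1,v\}$, recalling that $V=0$ if $\gamma\geq\sigma$. (The proof of Theorem~\ref{thm:instance} does not use this lemma.)

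Let $S>2$, $k=\lceil S\rceil\geq3$ and $G=V(v)$. By \eqref{eq:Phi} we may assume that $G>(k-2)/(k-1)$, and hence that
\begin{equation}\label{eq:assume}
(k-1)(1-G)<1,\qquad G>1/2.
\end{equation}

\emph{Step 1: the number of active labels.}
Consider the finite game in which one player picks a label $y$, the other picks a label $j$ and a vertex $f$ of $\F(v)$, and the first pays $f(j)-f(y)$. Its value is $G$. By the minimax theorem both players have optimal mixed strategies. Let $\pi$ be that of the first. Under that of the second, let $w_j$ be the probability of $j$, and let $T=\{j:w_j>0\}$. For $j\in T$, let $P_j\in\F(v)$ be the conditional mean of $f$ given $j$. Put
\[
d_j=P_j(j),\qquad Q=\sum_{j\in T}w_jP_j,\qquad\kappa=\max_yQ(y)>0.
\]
Optimal strategies are supported on best responses, so
\begin{align}
d_j-\ip{\pi}{P_j}&=G&&\text{for } j\in T,\label{eq:cs1}\\
Q(y)&=\kappa&&\text{if }\pi(y)>0.\label{eq:cs2}
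\end{align}
Consequently $d_j\geq G$ and $\sum_{j\in T}w_jd_j=G+\kappa$. Also, $w_jd_j\leq Q(j)\leq\kappa$. Therefore
\[
\kappa=\sum_{j\in T}w_j(d_j-G)\leq\kappa\sum_{j\in T}\Big(1-\frac{G}{d_j}\Big).
\]
With $\nu$ denoting the number of labels in $T$, this reads $G\sum_{j\in T}1/d_j\leq\nu-1$. Since $d_j\leq1$, we get $G\leq1-1/\nu$, so $\nu\geq k$ by \eqref{eq:assume}. Since $\sum_{j\in T}d_j\leq S$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:count}
S\geq\frac{G\nu^2}{\nu-1}\geq\frac{Gk^2}{k-1}.
\end{equation}
If $\nu\geq k+1$, the first inequality yields $S>(\nu+1)G\geq(k+2)G>kG+1$. Then $G<(S-1)/k\leq g_S(0)$ and we are done. From now on, $\nu=k$.

\emph{Step 2: $\pi$ is supported on $T$.}
Suppose that $\pi(y)>0$ for some $y\notin T$. By \eqref{eq:cs2},
\[
\kappa=Q(y)\leq\sum_{j\in T}w_j(1-d_j)=1-G-\kappa.
\]
On the other hand, $G+\kappa=\sum_{j\in T}w_jd_j\leq k\kappa$. Hence $G\leq(k-1)\kappa\leq(k-1)(1-G)/2<1/2$, which contradicts \eqref{eq:assume}.

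\emph{Step 3: discarding the other labels.}
Relabel so that $T=\{1,\dots,k\}$ and $\pi_1\geq\dots\geq\pi_k$, where $\pi_j=\pi(j)$. By \eqref{eq:cs1}, $G\leq d_j(1-\pi_j)$, so every $\pi_j<1/2$. Put $r=\pi_k$ and $b=\pi_{k-1}-\pi_k\in[0,1)$, and define
\begin{equation}\label{eq:mu}
\mu_j=\begin{cases}r,&j<k,\\ r+b,&j=k,\end{cases}
\qquad D_j=1-\pi_j+\mu_j.
\end{equation}
Thus $\mu_j$ is the least value of $\pi$ on $T\setminus\{j\}$. All $D_j$ are positive, with $D_{k-1}=1-b$ and $D_k=1+b$.

Let $\omega=\sum_{y\notin T}v(y)$. The distribution $P_j$ gives mass at least $1-d_j-\omega$ to $T\setminus\{j\}$. So \eqref{eq:cs1} implies $G\leq d_j(1-\pi_j)-\mu_j(1-d_j-\omega)$, that is,
\[
d_j\geq(G+\mu_j-\omega\mu_j)/D_j.
\]
As $S\geq\omega+\sum_{j\in T}d_j$, we obtain
\begin{equation}\label{eq:omega}
S\geq\sum_{j=1}^k\frac{G+\mu_j}{D_j}+\omega\sum_{j=1}^k\Big(\pi_j-\frac{\mu_j}{D_j}\Big).
\end{equation}
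The coefficient of $\omega$ is non-negative. Indeed, for $j\leq k-2$ we have $\pi_jD_j-\mu_j=(1-\pi_j)(\pi_j-\mu_j)\geq0$. The last two terms add up to
\[
2r+b-\frac{r}{1-b}-\frac{r+b}{1+b}=\frac{b^2(1-2r-b)}{1-b^2}\geq0,
\]
because $2r+b=\pi_{k-1}+\pi_k\leq1$.

\emph{Step 4: reduction to one parameter.}
Let $s$ be the mean of $D_1,\dots,D_{k-2}$. From $\sum_j\pi_j=1$ we get
\begin{equation}\label{eq:r}
kr=(k-2)s-(k-3+b).
\end{equation}
Put $N=S-b/(1+b)$ and $z=k-2+2s/(1-b^2)$. By \eqref{eq:omega} and the convexity of the reciprocal,
\[
N\geq(G+r)\Big(\frac{k-2}{s}+\frac{2}{1-b^2}\Big)=(G+r)\,\frac zs.
\]
Using \eqref{eq:r} and then $s=(1-b^2)(z-k+2)/2$, we find
\begin{align*}
&G-\frac{k-3+b}{k}\leq s\Big(\frac Nz-\frac{k-2}{k}\Big)\\
&\quad=\frac{1-b^2}{2k}\Big[kN+(k-2)^2-(k-2)\Big(z+\frac{kN}{z}\Big)\Big].
\end{align*}
Since $z+kN/z\geq2\sqrt{kN}$, it follows that $G\leq g_S(b)\leq\Phi(S)$.
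\end{proof}

\begin{lemma}\label{lem:lower}
Let $S\geq1$ and $k=\max\{2,\lceil S\rceil\}$. There are $v\in[0,1]^k$ with $|v|=S$, distributions $P_j\in\F(v)$, and weights $w_j$ for which the right-hand side of \eqref{eq:bayes} equals $\Phi(S)$.
\end{lemma}
\begin{proof}
For $S\leq2$, take $v=(S/2,S/2)$, and give equal weights to $(S/2,1-S/2)$ and $(1-S/2,S/2)$. If $S>2$ and $\Phi(S)=(k-2)/(k-1)$, take $v=(1,\dots,1,S-k+1)$, and give equal weights to $\one_1,\dots,\one_{k-1}$.

In the remaining case $G\coloneqq\Phi(S)$ satisfies \eqref{eq:assume}, and $G=g_S(b)$ for a maximiser $b$. We have $b<1$, because $g_S(1)=(k-2)/k<G$. Put
\[
a=\sqrt{\frac1k\Big(S-\frac{b}{1+b}\Big)},\qquad c=\frac{ka-k+2}{2}.
\]
Both lie in $(0,1]$, since $(k-2)^2<k(k-3/2)<k^2a^2\leq k^2$. In these terms,
\begin{align*}
kG&=k-3+b+2(1-b^2)c^2,\\
k\,g_S'(b)&=1-4bc^2-\frac{(1-b)c}{(1+b)a}.
\end{align*}
We claim that
\begin{equation}\label{eq:c}
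c(1+b)\leq1.
\end{equation}
This is clear if $b=0$. If $b>0$ then $g_S'(b)=0$, whereas $c>1/(1+b)$ would give $k\,g_S'(b)<1-(1+3b)/(1+b)^2\leq0$.

\emph{The envelope.}
Set $s=(1-b^2)c\in(0,1]$ and define $r$ by \eqref{eq:r}. Then $G+r=s(2c+k-2)/k=as$. Define
\[
\pi_j=r+1-s\ \ (j\leq k-2),\quad\pi_{k-1}=r+b,\quad\pi_k=r.
\]
These numbers sum to one by \eqref{eq:r}. With $\mu_j$ and $D_j$ as in \eqref{eq:mu}, let $v_j=(G+\mu_j)/D_j$. Explicitly, $v_j=a$ for $j\leq k-2$, and
\[
v_{k-1}=ac(1+b),\qquad v_k=\frac{as+b}{1+b}.
\]
Hence $|v|=a(k-2+2c)+b/(1+b)=S$, and $v\leq1$ by \eqref{eq:c}. The inequality $v_j\leq1$ is equivalent to $\pi_j\leq1-G$, so
\[
r=1-\sum_{j<k}\pi_j\geq1-(k-1)(1-G)>0.
\]
The explicit formulas also show that $v_j\geq as=G+r$ for all $j$. In particular, every $v_j>1/2$.

\emph{The distributions.}
Let $P_j$ put mass $v_j$ on label $j$. It puts the remaining mass on label $k$ if $j<k$, and on label $k-1$ if $j=k$. As every $v_j>1/2$, we have $P_j\in\F(v)$ and $\max_yP_j(y)=v_j$. Moreover,
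\begin{equation}\label{eq:equaliser}
v_j-\ip{\pi}{P_j}=v_jD_j-\mu_j=G.
\end{equation}

\emph{The weights.}
Let $w_j=1/(kv_j)$ for $j\leq k-2$, and let $W=1-\sum_{j\leq k-2}w_j\leq2/k$. By \eqref{eq:assume},
\[
\sum_{j<k}\Big(\frac1{v_j}-1\Big)=\frac{(k-1)(1-G)-1+r}{G+r}<1.
\]
So $\sum_{j<k}1/v_j<k$, which means that $Wv_{k-1}>1/k$. Also, $W(1-v_k)<1/k$. We can therefore write $W=w_{k-1}+w_k$, with non-negative terms, in such a way that
\[
w_{k-1}v_{k-1}+w_k(1-v_k)=1/k.
\]
The mixture $\sum_jw_jP_j$ gives mass $1/k$ to each of the first $k-1$ labels, and hence is uniform. Averaging \eqref{eq:equaliser} now gives $\sum_jw_jv_j-1/k=G$, as required.
\end{proof}

\section{Proof of Proposition~\ref{prop:shape}}\label{app:shape}

\begin{proof}
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $\Phi(S)=V(v)$ for some $v\leq1$ with $|v|=S$. Thus \eqref{eq:simple} follows from \eqref{eq:half} and from Proposition~\ref{prop:loss}, applied to the model $\F(v)$ with $\tau=0$ and the 0--1 loss. Together with \eqref{eq:g0}, this gives $\Phi(m)=1-1/m$ for $m\geq3$; the case $m=2$ holds by definition.

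Now let $m<S\leq k=m+1$. By definition $\Phi(S)\geq1-1/m$. If the inequality is strict, then \eqref{eq:count} applies with $G=\Phi(S)$ and gives
\[
S>\frac{(m-1)(m+1)^2}{m^2}=m+1-\frac1m-\frac1{m^2}.
\]
Finally, if $m+1-1/m\leq S<m+1$, then \eqref{eq:g0} gives $\Phi(S)>(S-1)/(m+1)\geq1-1/m$. At $S=m+1$ we have $\Phi(S)=1-1/(m+1)>1-1/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

\begin{proof}
Put $A=v(1)-t$, $\eta=v(2)-t$, $B=\sigma-A$ and $\rho=1-\gamma/\sigma$. Then $B=\sum_{y\geq2}(v(y)-t)_+$, $0<\eta\leq\min\{A,B\}$ and $\gamma=A-\eta$. Hence
\begin{equation}\label{eq:rhoA}
\rho A=\frac{A(B+\eta)}{A+B}\leq\min\{A,B+\eta\}.
\end{equation}

\emph{Upper bounds.}
Let $f\in\F(v)$, so that $v-f\geq0$ has total mass $\sigma$. Then $f(1)\geq v(1)-\sigma=t-B$, and the mean $\bar f$ of $f$ over $\{y:v(y)>t\}$ is at least $t$. The water-filling rule $\pi$ has $\ip{\pi}{f}=(1-\rho)f(1)+\rho\bar f$. Therefore
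\[
f(1)-\ip{\pi}{f}=\rho\big(f(1)-\bar f\big)\leq\rho A,
\]
and for $j\geq2$,
\begin{align*}
f(j)-\ip{\pi}{f}&\leq v(2)-(1-\rho)(t-B)-\rho t\\
&=\eta+(1-\rho)B=\rho A.
\end{align*}
Guessing label $1$ has gap $\max_{j\geq2}(f(j)-f(1))_+\leq v(2)$. Thus $V(v)\leq U(v)$.

\emph{A two-point bound.}
The vector $Q=\min\{v,t\}$ is a probability distribution with largest entry $t$. Suppose that
\begin{equation}\label{eq:ab}
\eta\leq\beta\leq\min\{B,t\},\quad0<\alpha\leq\min\{A,t\beta/\eta\}.
\end{equation}
Choose a vector $\zeta$ with $0\leq\zeta\leq v-Q$, $\zeta(1)=0$, $\zeta(2)=\eta$ and $|\zeta|=\beta$. Its entries are at most $\eta$, and they vanish wherever $Q(y)<t$. Consequently,
\[
f_1=Q+\alpha\one_1-\frac\alpha\beta\zeta,\qquad f_2=Q-\beta\one_1+\zeta
\]
both belong to $\F(v)$. With weights $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$, their mixture is $Q$. Since $f_1(1)=t+\alpha$ and $f_2(2)=t+\eta$, inequality \eqref{eq:bayes} gives
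\begin{equation}\label{eq:twopoint}
V(v)\geq\frac{\alpha(\beta+\eta)}{\alpha+\beta}.
\end{equation}

\emph{Exactness.}
If $\sigma\leq v(2)$, then $A+B\leq t+\eta$, so $A\leq t$ and $B\leq t$. The choice $(\alpha,\beta)=(A,B)$ then satisfies \eqref{eq:ab}, and $V(v)\geq\rho A$ by \eqref{eq:rhoA} and \eqref{eq:twopoint}.

\emph{The factor of two.}
Suppose first that $\eta\leq t$. Take $\beta=\min\{B,t\}$ and $\alpha=\min\{A,t\beta/\eta\}$. By \eqref{eq:rhoA}, both $A$ and $\beta+\eta=\min\{B+\eta,v(2)\}$ are at least $U(v)$. If $\alpha=t\beta/\eta$, then $\alpha\geq\beta$, and the bound \eqref{eq:twopoint} is at least $(\beta+\eta)/2$. If $\alpha=A$, it is at least
\[
\frac{A(\beta+\eta)}{A+\beta+\eta}\geq\frac12\min\{A,\beta+\eta\}.
\]
In both cases $V(v)\geq U(v)/2$.

Suppose now that $\eta>t$, so that $2t<v(2)\leq1$. Let $R$ be the restriction of $Q$ to the labels $y\geq3$, multiplied by $(1-v(2))/(1-2t)\leq1$. The two vectors $v(2)\one_i+R$, $i=1,2$, belong to $\F(v)$, and their average has largest entry $v(2)/2$. By \eqref{eq:bayes}, $V(v)\geq v(2)/2\geq U(v)/2$.
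\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
Put $\varepsilon=e^{\Lk}-1$ and $\xi=1+(u(1)-u(2))/\varepsilon\geq1$, so that \eqref{eq:lambda} reads $\lambda=1/(2\xi)\leq1/2$. Note that $\varepsilon\leq\ell\leq\bar\sigma$. Let $v=e^\Delta u$, without truncation. Then $v(1)-v(2)=\ell(\xi-1)$, and $v-f\geq0$ has total mass $\bar\sigma$. Hence
\begin{align*}
f(1)-\ip{\pi^\circ}{f}&=\lambda\big(f(1)-f(2)\big)\\
&\leq\frac{\bar\sigma+\ell(\xi-1)}{2\xi}\leq\frac{\bar\sigma}{2}.
\end{align*}
For $j\geq2$, since no entry of $\pi^\circ$ exceeds $1-\lambda$,
\begin{align*}
f(j)-\ip{\pi^\circ}{f}&\leq v(2)-\ip{\pi^\circ}{v}+(1-\lambda)\bar\sigma\\
&=\Big(1-\frac1{2\xi}\Big)(\bar\sigma+\ell-\ell\xi)\eqqcolon\psi(\xi).
\end{align*}
The function $\psi(\xi)=\bar\sigma+3\ell/2-\ell\xi-(\bar\sigma+\ell)/(2\xi)$ has the unique positive maximiser $\xi_*=\sqrt{(\bar\sigma+\ell)/(2\ell)}\geq1$, and
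\[
\psi(\xi_*)=\bar\sigma+\tfrac32\ell-\sqrt{2\ell(\bar\sigma+\ell)}=\Gamma(\Delta,\Lk).
\]
In particular $\bar\sigma/2=\psi(1)\leq\Gamma$, with strict inequality if $\Delta>0$. This proves $\gap(\pi^\circ,f)\leq\Gamma$. Moreover, $\ell\leq\bar\sigma$ gives $\Gamma\leq\bar\sigma-\ell/2=e^\Delta(1+e^{\Lk})/2-1$.

For the converse, define $\bar\sigma$, $\ell$, $\psi$ and $\xi_*$ with $\tau$ in place of $\Delta$. Then $\varepsilon\xi_*\leq\ell\xi_*\leq\bar\sigma\leq1$. Set
\[
u_1=\frac{1+\varepsilon\xi_*}{2},\qquad u_2=e^{\Lk}-u_1,
\]
so that $0<u_2\leq u_1\leq1$. The model consisting of $p_1=(u_1,1-u_1)$ and $p_2=(1-u_2,u_2)$ has envelope $(u_1,u_2)$ and leakage $\Lk$. Since $\gap(\pi,p_1)=\pi(2)\varepsilon\xi_*$ and $\Phi(e^{\Lk})=\varepsilon/2$, the assumption on $\pi$ forces $\pi(2)\leq1/(2\xi_*)$.

Let $f=(1-e^\tau u_2,e^\tau u_2)$. This is a distribution because $e^\tau u_2\leq e^{\tau+\Lk}/2\leq1$, and it has $\Delta\leq\tau$ because $f\leq e^\tau p_2$. As $f(2)-f(1)=\bar\sigma+\ell-\ell\xi_*>0$, we conclude that
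\[
\gap(\pi,f)=\pi(1)(\bar\sigma+\ell-\ell\xi_*)\geq\psi(\xi_*)=\Gamma(\tau,\Lk).\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:learning}}\label{app:learning}

\begin{proof}
If $\bm\theta_0\in\Theta(Z^n)$, then $\Delta=0$ at every $x$, and Theorem~\ref{thm:main}(i) applies with $\tau=0$.

For the converse, take $v$, $P_j$ and $w_j$ from Lemma~\ref{lem:lower} with $S=e^{\Lk}$, padded with zeros. Let $X$ be uniform on $M$ points. Let the model consist, for every $z^n$, of all conditional distributions with $p(\cdot|x)\in\F(v)$ at each $x$. Its leakage is $\Lk$ everywhere.

Draw the truth at random by setting $f(\cdot|x)=P_j$ with probability $w_j$, independently for each $x$. The test point is absent from the training set with probability $(1-1/M)^n$. Conditionally on such a test point and on the training set, $f(\cdot|X)$ still equals $P_j$ with probability $w_j$. By \eqref{eq:bayes}, the conditional expected gap is then at least $\Phi(e^{\Lk})$. Gaps are non-negative, so some member of the model has an expected excess error of at least $(1-1/M)^n\Phi(e^{\Lk})$. It remains to take $M$ large.
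\end{proof}

\section{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

\begin{proof}
Let $v=e^\tau u$ and $S=|v|$, and discard the labels with $v(y)=0$. Consider the finite game in which the adversary picks a vertex of $\F(v)$ and a competing action, and receives the resulting difference in expected loss. By the minimax theorem, it suffices to find a good response to each mixed strategy of the adversary.

Suppose that this strategy picks $(f_i,a_i)$ with probability $w_i$, and let $Q=\sum_iw_if_i\leq v$. Respond with an independent draw of $a_i$ with the same probabilities. The expected payment is
\begin{align*}
&\sum_iw_i\sum_y\big(Q(y)-f_i(y)\big)\mathsf{Loss}(y,a_i)\\
&\quad\leq\sum_iw_i\sum_y\big(Q(y)-f_i(y)\big)_+\\
&\quad\leq\sum_iw_i\sum_yQ(y)\Big(1-\frac{f_i(y)}{v(y)}\Big)\\
&\quad=1-\sum_y\frac{Q(y)^2}{v(y)}\leq1-\frac1S.
\end{align*}
The second inequality bounds the convex function $\xi\mapsto(Q(y)-\xi)_+$ by its chord on $[0,v(y)]$, and the last is the Cauchy--Schwarz inequality.

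For sharpness, take $K\geq S$ and the model $\F(u)$ with $u\equiv e^{\Lk}/K$. Let the actions be the subsets of $\mathcal{Y}$ of size $m=\lceil K/S\rceil$, with loss one if the label is outside the subset and zero otherwise. The uniform distribution on any such subset has $\Delta\leq\tau$, by the completion property, and its optimal loss is zero. Averaged over these distributions, every randomised action has loss $1-m/K$. This tends to $1-1/S$ as $K\to\infty$.
\end{proof}

\end{document}
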